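# Copies versus correlation estimates in agnostic learning of qudit stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agnostic learner of Qi, Xu, Feng and Li for $n$-qudit stabilizer states spends most of its copies on estimating Weyl correlations. We determine how many copies remain necessary when an oracle supplies these estimates. We count copies and queries, not gates.

Fix a prime $d$, a fidelity promise $\tau$ and an accuracy $\varepsilon<\tau$. Suppose the input is pure and the oracle returns complex correlations with worst-case error $\eta$, where $d^{-n/3}\le\eta\le\tau/10$. With $d^{\beta n}$ classical queries ($\beta<1$), the optimal number of copies is $(1-\beta+o(1))n/\tau$. With $d^{\beta n}$ queries in superposition ($\beta<1/2$), it is $(1-2\beta+o(1))n/\tau$.

These rates follow from a tight tradeoff for exact stabilizer states. From $k\le n-7$ copies one can sample about $k/2$ stabilizers. We prove that obtaining one more takes $\Theta(d^{(n-k)/2})$ quantum queries, and that this many queries already identify the whole state. We also improve the anti-concentration bound of Qi et al. from $\Omega(\tau^6/d^2)$ to $\Omega(\tau^3)$ or $\Omega(\tau^4)$, depending on $d \bmod 3$. These exponents are optimal for any fixed number of copies.

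## I. Introduction

In agnostic learning of stabilizer states, we receive copies of a pure state $|\psi\rangle\in(\mathbb C^d)^{\otimes n}$ whose stabilizer fidelity
$$F_{\mathcal S}(\psi)=\max_{\phi\in\mathcal S_n}|\langle\phi|\psi\rangle|^2$$
is at least $\tau$. Here $\mathcal S_n$ is the set of stabilizer states. We must output some $\phi\in\mathcal S_n$ with fidelity at least $F_{\mathcal S}(\psi)-\varepsilon$. Following work on qubits [2], [3], Qi, Xu, Feng and Li [1] solved this problem for odd primes $d$. For fixed $d,\tau,\varepsilon$, their algorithm uses $O(n\log n)$ copies.

Their algorithm samples Pauli strings $x$, and then filters them by estimating the size of $\langle\psi|W_x|\psi\rangle$. The filtering dominates the cost. The batch estimation used for qubits does not apply, so each string receives its own SWAP tests. To measure what better estimation could achieve, we hand the estimates to the learner.

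**Definition 1 (Correlation oracle).** A correlation oracle of precision $\eta$ for $\psi$ is a function $\Omega:\mathbb F_d^{2n}\to\frac\eta2(\mathbb Z+i\mathbb Z)$ with $|\Omega(x)-\langle\psi|W_x|\psi\rangle|\le\eta$ for all $x$. An algorithm must succeed for every such function. For a stabilizer state $\phi$, the *exact* oracle is $\chi_\phi(x)=\langle\phi|W_x|\phi\rangle$.

A *classical* query returns the value at a chosen $x$. A *coherent* query adds an encoding of the value to a register, in superposition over $x$. Inverse and controlled coherent queries are allowed.

This leads to the following question.

*How many copies can a given number of correlation estimates replace?*

### A. Our results

Throughout, $d$ is a prime, possibly $2$. Arbitrary collective measurements are allowed, and gates are not counted. Our first theorem gives the exchange rate.

**Theorem 1.** *Fix $d$, $0<\varepsilon<\tau\le1$ and $\beta\geq 0$, and let $d^{-n/3}\le\eta\le\tau/10$. Let $k_n$ be the least number of copies needed for agnostic learning of pure states with $F_{\mathcal S}\ge\tau$, with success probability $2/3$ and at most $d^{\beta n}$ queries of precision $\eta$. Then*
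$$\lim_{n\to\infty}\frac{k_n}{n}=\begin{cases}(1-\beta)/\tau&\text{for classical queries and }\beta<1,\\ (1-2\beta)/\tau&\text{for coherent queries and }\beta<1/2.\end{cases}$$

Thus the copy count of [1] can be lowered to $(1+o(1))n/\tau$, and no subexponential number of free estimates lowers the leading term further.

The core of the proof concerns exact stabilizer states. Let $\nu(k)$ be the largest dimension of a subspace of $\mathbb F_d^k$ on which $\sum_ic_i$ and $\sum_ic_i^2$ vanish, the latter modulo $4$ when $d=2$. It equals $\lfloor k/2\rfloor$ or $\lfloor k/2\rfloor-1$. A Bell-type measurement on $k$ copies of $\phi$ returns $\nu(k)$ random elements of the unsigned stabilizer group $\mathrm{Weyl}(\phi)$, without any queries. The next element costs as much as all the remaining ones together.

**Theorem 2.** *Fix $d$, and let $1\le k\le n-7$ and $\nu(k)<r\le n$. Suppose we are given $k$ copies of an unknown $\phi\in\mathcal S_n$ and its exact oracle. Finding $r$ linearly independent elements of $\mathrm{Weyl}(\phi)$ with probability $2/3$ takes*
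$$\Theta\big(d^{(n-k)/2}\big)$$
*coherent queries. With classical queries, the number is $\Omega(d^{n-k}/n)$ and $O(n\,d^{n-k})$. Both upper bounds are attained by algorithms that identify $\phi$.*

For comparison, Bell sampling followed by Grover search takes about $d^{(n-k/2)/2}$ queries. The optimal algorithm gets twice as much from each copy.

Finally, [1, Theorem 7] shows that eight copies produce a new stabilizer of the closest stabilizer state with probability at least $(d-1)F_{\mathcal S}(\psi)^6/(4d^3)$. We find the best possible exponent. Put $t_d=4$ if $d\equiv2\pmod3$, and $t_d=3$ otherwise.

**Theorem 3.**

*(a) There is a measurement on $t_d$ copies, with outcome $y\in\mathbb F_d^{2n}$, that has the following property. If $\phi$ attains $F=F_{\mathcal S}(\psi)$ and $T$ is a proper subspace of $\mathrm{Weyl}(\phi)$, then*
$$\Pr[y\in\mathrm{Weyl}(\phi)\setminus T]\ge\frac{d-1}{4d}F^{t_d}.$$

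*(b) Fix $d$, $k$ and $F\in(0,1]$, and let $n\to\infty$. For every measurement on $k$ copies, there is a pure state with a unique closest stabilizer state $\phi$, of fidelity $F$, such that*
$$\Pr[y\in\mathrm{Weyl}(\phi)\setminus\{0\}]\le\binom k{t_d}F^{t_d}+o(1).$$

**Table I.** Copy complexity for fixed $d,\tau,\varepsilon$. The algorithms of [1], [2], [6] are also time-efficient.

| Work | Input | Queries | Copies |
|---|---|---|---|
| Chen et al. [2] | mixed, $d=2$ | none | $O(n)$; $\Omega(n/\tau)$ for $\varepsilon<\tau/3$ |
| Qi et al. [1] | pure, $d$ odd | none | $O(n\log n)$ |
| Chang et al. [6] | $\tau=1$, $d=2$ | none | $n+O(1)$ |
| Theorem 1 | pure | $d^{\beta n}$ classical | $(1-\beta+o(1))n/\tau$ |
| Theorem 1 | pure | $d^{\beta n}$ coherent | $(1-2\beta+o(1))n/\tau$ |

### B. Our techniques

*Queries that find stabilizers.* The usual hybrid argument says that an algorithm rarely queries a marked string. That is false here, since the copies let the algorithm prepare superpositions of stabilizers. We instead track the algorithm's amplitudes as functions of $\phi$. Initially they lie in the space $\mathcal H$ of functions $\phi\mapsto\langle v|\phi^{\otimes k}\rangle$. We split the indicator of "$x$ stabilizes $\phi$" into two projectors. One has its range inside $\mathcal H$. The other has norm at most $d^{-(n-k)/2}$ on $\mathcal H$. So a query can change the state substantially, but it can barely move the state out of $\mathcal H$.

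*Using each copy fully.* With coherent queries, we search for a stabilizer whose identity does not depend on the computational-basis contents of the copies. The search can then be undone and the copies reused. With classical queries, we first find a Lagrangian that meets $\mathrm{Weyl}(\phi)$ in dimension $k-O(1)$, and then search inside it.

*Passing to agnostic learning.* A few sampled stabilizers form a filter that turns a $\tau$ fraction of the inputs into nearly exact stabilizer states. Conversely, copies of a randomly perturbed stabilizer state can be simulated from a $\tau$ fraction as many exact copies.

### C. Related works

Bell sampling of stabilizer states is due to Montanaro [4]. It was developed by Gross, Nezami and Walter [5] and extended to qudits by Allcock et al. [8]. Our sampler uses the same principle of measuring commuting tensor products of Weyl operators, which also appears in [9], [10].

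Chang et al. [6] showed that $n+O(1)$ copies are necessary and sufficient to identify a qubit stabilizer state. Our coherent algorithm borrows their idea of a non-destructive test in a random Clifford basis. Hayashi and Lu [7] proved copy rate one in every prime dimension, even for a partial learning task. These works have no oracle, and [11] studies the different resource of state-preparation queries.

The closest query lower bounds are those of Aaronson and Christiano [12] and Ben-David and Sattath [13], for one copy of a hidden subspace state with membership oracles. Our bound allows up to $n-O(1)$ copies of a stabilizer state and is tight in that number.

Tracking subspaces of an input register follows Ambainis [14] and Zhandry [15]. Our treatment of classical queries is modelled on [16], [17]. The role of CSS code spaces in Clifford tensor powers was studied in [5], [18]. Post-selection on sampled stabilizers comes from [2].

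### D. Organization

Section II gives preliminaries, and Section III studies the span of the states $|\phi\rangle^{\otimes k}$. Sections IV and V prove the two halves of Theorem 2. Section VI proves Theorems 3 and 1. Two calculations are deferred to the appendices.

## II. Preliminaries

### A. Weyl operators and stabilizer states

Let $\omega=e^{2\pi i/d}$. For odd $d$, put $D=d$ and $\kappa=\omega^{(d+1)/2}$. For $d=2$, put $D=4$ and $\kappa=i$. For $x=(a,b)\in\mathbb F_d^{2n}$ let $W_x=\kappa^{a\cdot b}X^aZ^b$, and define the symplectic form by $W_xW_y=\omega^{[x,y]}W_yW_x$.

Write $L_\phi=\mathrm{Weyl}(\phi)$. This is a Lagrangian subspace. The function $\chi_\phi$ is a $d$-th root of unity on $L_\phi$ and is zero elsewhere.

We use the following standard facts.

- Any $r$ independent commuting Weyl operators are Clifford-equivalent to $Z_1,\dots,Z_r$.
- A stabilizer state is supported on an affine subspace, where it has constant modulus. Also $|\mathcal S_n|=d^{O(n^2)}$.
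- Two stabilizer states are either orthogonal or satisfy $|\langle\phi|\phi'\rangle|^2=|L_\phi\cap L_{\phi'}|/d^n$.
- Exactly $\binom nj_d\,d^{j(j+3)/2}$ stabilizer states have fidelity $d^{-j}$ with a given one.

By the $q$-binomial theorem, the last fact gives, for real $s$,
$$\sum_{\phi'\not\perp\phi}|\langle\phi|\phi'\rangle|^{2s}=\Phi_n(s):=\prod_{i=1}^n(1+d^{i+1-s}).\tag{1}$$

### B. Null vectors and sampling

Call $c\in\mathbb F_d^k$ *null* if $\sum_ic_i\equiv0\pmod d$ and $\sum_ic_i^2\equiv0\pmod D$. A subspace is null if all its vectors are, and $\nu=\nu(k)$ is the largest dimension of a null subspace. Write $\mathbf 1$ for the all-ones vector.

Null subspaces are self-orthogonal, so $\nu\le k/2$. Null vectors are the zeros of a quadratic form on $\mathbf 1^\perp$, namely $c\cdot c$, or half the Hamming weight when $d=2$. Every quadratic form in three variables over $\mathbb F_d$ has a nontrivial zero, so $k-1-2\nu\le2$. Hence $\nu\geq\lfloor k/2\rfloor-1$.

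There is no nonzero null vector for $k\le2$. For $k=3$, one exists exactly when $d$ is odd and $a^2+ab+b^2$ has a nontrivial zero, that is, when $d\not\equiv2\pmod 3$. Thus $t_d$ is the least $k$ with $\nu(k)\ge1$.

For null $c\ne0$, set $W_x^c=W_{c_1x}\otimes\cdots\otimes W_{c_kx}$.

**Lemma 1.** *The operators $W_x^c$ have a joint measurement, the $c$-sampler, whose outcome $y\in\mathbb F_d^{2n}$ labels the eigenvalues $\omega^{[x,y]}$. It is Clifford covariant. If $x\in L_\phi$, then $W_x^c$ fixes $|\phi\rangle^{\otimes k}$. The samplers for a basis of a null subspace commute, and on $|\phi\rangle^{\otimes k}$ they return independent uniform elements of $L_\phi$.*

*Proof.* Nullity gives $W_x^c=X^{c\otimes a}Z^{c\otimes b}$. Self-orthogonality shows that these operators commute and that $x\mapsto W_x^c$ is a homomorphism. A phase $\omega^s$ on $W_x$ contributes $\omega^{s\sum_i c_i}=1$ to $W_x^c$. This proves covariance, and also that $|\phi\rangle^{\otimes k}$ is fixed.

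Let $c^1,\dots,c^j$ be a basis. The expectation of $\prod_lW^{c^l}_{x_l}$ is $1$ if all $x_l\in L_\phi$. Otherwise $\sum_lc_i^lx_l\notin L_\phi$ for some copy $i$, and the expectation is $0$. These are the Fourier coefficients of the uniform distribution on $L_\phi^j$. ∎

### C. Moments of stabilizer states

Let $\Sigma$ be the set of $k$-dimensional subspaces $\Lambda\subseteq\mathbb F_d^k\oplus\mathbb F_d^k$ that contain $(\mathbf 1,\mathbf 1)$ and satisfy $u\cdot u\equiv v\cdot v\pmod D$ for all $(u,v)\in\Lambda$. On $k$ copies of $n$ qudits, define
$$R(\Lambda)=\Big(\sum_{(u,v)\in\Lambda}|u\rangle\langle v|\Big)^{\otimes n},\qquad M_\Lambda=\{v:(0,v)\in\Lambda\}.$$
The subspace $M_\Lambda$ is null. The elements with $M_\Lambda=0$ form a group $\mathcal O$, the graphs of the isometries fixing $\mathbf 1$.

For a null subspace $N$, let $P_N$ project onto the vectors fixed by all $W_x^c$ with $c\in N$. Then $R(\Lambda_N)=|N|^nP_N$, where $\Lambda_N=\{(u,v):v\in N^\perp,\ u-v\in N\}$.

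**Fact 1** ([5, Section 4 and Theorem 5.3]).

(a) Each $R(\Lambda)$ commutes with $C^{\otimes k}$ for every Clifford $C$, and equals $|M_\Lambda|^nR(O)P_{M_\Lambda}$ for some $O\in\mathcal O$.

(b) $\Sigma$ is closed under composition of relations, and
$$R(\Lambda)R(\Lambda')=|M_\Lambda\cap\{u:(u,0)\in\Lambda'\}|^n\,R(\Lambda\circ\Lambda').$$

(c) For all $n\ge1$, the operator $G_n:=\sum_{\phi\in\mathcal S_n}|\phi\rangle\langle\phi|^{\otimes k}$ is proportional to $\sum_\Lambda R(\Lambda)$.

Comparing the all-zero matrix entries in (c) with (1) gives
$$G_n=\Phi_n(k)\,\mathbb E_{\Lambda\in\Sigma}R(\Lambda).\tag{2}$$
Put $\theta=|\mathcal O|/|\Sigma|$, which does not depend on $n$. Appendix A proves the following counts.

**Lemma 2.** *For every null subspace $N$,*
$$\mathbb E_\Lambda|M_\Lambda\cap N|^n=\Phi_n(k-\dim N)/\Phi_n(k).$$
*There are at most $2d^{k-2}$ nonzero null vectors, and $\theta\ge1/11$.*

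### D. Standard algorithmic primitives

**Fact 2** (Minimum finding [19]). The first marked element of an ordered set of size at most $A$, or the absence of one, can be found with error $\gamma$ using $O(\sqrt A\log(1/\gamma))$ coherent queries.

**Fact 3** (Stabilizer testing [5, Section 3]). For each $d$ there are a constant $c_d>0$ and a test on at most six copies with the following property. It never rejects a stabilizer state, and it rejects a pure state $\psi$ with probability at least $c_d(1-F_{\mathcal S}(\psi))$.

We also use the pretty good measurement. By Jensen's inequality and (1), it identifies $\phi$ from $k$ copies with probability
$$\langle\phi^{\otimes k}|G_n^{-1/2}|\phi^{\otimes k}\rangle^2\ge1/\Phi_n(k)\ge1-2d^{n+1-k}.\tag{3}$$

## III. The span of $k$ copies

Let $\Pi=\mathbb E_{O\in\mathcal O}R(O)$, and let $V_n$ be the range of this projector. By (2), $\Pi G_n=G_n$, so every $|\phi\rangle^{\otimes k}$ lies in $V_n$. Define
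$$V_n^{(j)}=\operatorname{span}\{\Pi u:\ P_Nu=u\text{ for some null }N\text{ with }\dim N\ge j\}.$$
Thus $V_n^{(0)}=V_n$ and $V_n^{(\nu+1)}=0$. The orthogonal complement of $V_n^{(1)}$ in $V_n$ is
$$K_n=\{v\in V_n:P_Nv=0\text{ for all null }N\ne0\}.$$
Write $\Pi_K$ for its projector, and put $\lambda_n=\theta\,\Phi_n(k)$.

**Lemma 3.**

*(a) $G_n$ acts as $\lambda_n$ on $K_n$.*

*(b) On $V_n$ we have $\lambda_n\le G_n\le\Phi_n(k-\nu)$.*

*(c) $\Pi_K$ is a linear combination of the $R(\Lambda)$, and $\|\Pi_K\phi^{\otimes k}\|^2\ge1-2d^{k-2-n}$ for every $\phi\in\mathcal S_n$.*

*Proof.* By Fact 1(a), $R(\Lambda)$ acts on $K_n$ as $1$ if $\Lambda\in\mathcal O$ and as $0$ otherwise. This proves (a).

Suppose $P_Nu=u$, and write $M=M_\Lambda$. Fact 1(b) gives
$$R(\Lambda)u=\big(|M\cap N|/|N|\big)^nR(\Lambda\circ\Lambda_N)u,\qquad M_{\Lambda\circ\Lambda_N}=N+(M\cap N^\perp).$$
Now apply Fact 1(a). If $M\cap N^\perp\subseteq N$, then $\Pi R(\Lambda)u=|M\cap N|^n\,\Pi u$. Otherwise $\Pi R(\Lambda)u\in V_n^{(\dim N+1)}$.

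Consequently, an operator $B=\sum_\Lambda b_\Lambda R(\Lambda)$ that commutes with $\Pi$ preserves every $V_n^{(j)}$. Its eigenvalues there are among the numbers
$$b(N)=\sum_{\Lambda:\ M_\Lambda\cap N^\perp\subseteq N}b_\Lambda\,|M_\Lambda\cap N|^n,\qquad\dim N\ge j.$$

Take $B=G_n$. The terms with $\Lambda\in\mathcal O$ give $b(N)\ge\lambda_n$. Dropping the restriction on $\Lambda$ and using Lemma 2 gives $b(N)\le\Phi_n(k-\nu)$. This proves (b).

Next take $B=\sum_\ell P_\ell$, summed over the null lines. It vanishes on $K_n$. For $N\ne0$, each line in $N$ contributes $1$ to $b(N)$, so $B\ge1$ on $V_n^{(1)}$. Thus $\Pi_K$ is $\Pi$ times a polynomial in $B$, and $\Pi-\Pi_K\le B$. By Lemma 1, each $P_\ell$ has expectation $d^{-n}$ in $|\phi\rangle^{\otimes k}$. Lemma 2 bounds the number of lines, and (c) follows. ∎

## IV. The query lower bound

**Theorem 4.** *Let $\phi\in\mathcal S_n$ be uniformly random, and let $k\geq1$. Suppose an algorithm receives $k$ copies of $\phi$ and makes $q$ coherent and $m$ classical queries to $\chi_\phi$, in a fixed order. Then it outputs $\nu(k)+1$ independent elements of $L_\phi$ with probability at most*
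$$33\,(1+q^2+nm)\,d^{k-n}.$$

We may assume $k<n$. We first arrange that $\mathbf 1$ is not null, by giving the algorithm an extra copy if necessary.

This does not change $\nu$. Suppose $\mathbf 1_k$ is null and $N\subseteq\mathbb F_d^{k+1}$ is null of dimension $\nu(k)+1$. The vectors of $N$ ending in $0$ form a maximal null subspace of $\mathbb F_d^k$, which must contain $\mathbf 1_k$. Every vector of $N$ is then orthogonal to both $(\mathbf 1_k,0)$ and $\mathbf 1_{k+1}$, so it ends in $0$. This contradicts the definition of $\nu(k)$.

For the rest of this section, $\mathbf 1$ is not null, $k\le n$ and $n\geq2$. Put
$$\sigma^2=\frac{\lambda_{n-1}}{\lambda_n}=\frac1{1+d^{n+1-k}}.$$
It suffices to bound the success probability by $33(1+q^2+nm)\sigma^2$.

### A. Amplitudes as functions of the input

Choose a unit vector for each stabilizer state. Define $f_v(\phi)=\langle v|\phi^{\otimes k}\rangle$ and
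$$\mathcal H=\{f_v:v\in(\mathbb C^{d^n})^{\otimes k}\}\subseteq\ell^2(\mathcal S_n),$$
with projector $\Pi_{\mathcal H}$. A different choice of phases conjugates everything by a diagonal unitary, so we may change coordinates by Cliffords. Since $f_v=f_{\Pi v}$, we may take $v\in V_n$. Then
$$\|f_v\|^2=\langle v|G_n|v\rangle\ge\lambda_n\|v\|^2.\tag{4}$$

Let $\Gamma_T$ be multiplication by the indicator of $T\subseteq L_\phi$. Let $\Gamma_{x,z}$ be multiplication by the indicator of $\chi_\phi(x)=\omega^z$.

**Lemma 4.** *If $\dim T=\nu+1$, then $\|\Gamma_T\Pi_{\mathcal H}\|^2\le11\sigma^2$.*

*Proof.* We may assume that $T$ is isotropic, and then that it is spanned by $Z_1,\dots,Z_{\nu+1}$. The states with $T\subseteq L_\phi$ are $|z\rangle|\phi'\rangle$ with $\phi'\in\mathcal S_{n-\nu-1}$. Put $v_z=(\langle z|^{\otimes k}\otimes I)v$. Lemma 3(b) and (1) give
$$\|\Gamma_Tf_v\|^2=\sum_z\langle v_z|G_{n-\nu-1}|v_z\rangle\le\Phi_{n-\nu-1}(k-\nu)\|v\|^2\le\Phi_{n-1}(k)\|v\|^2.$$
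Now use (4) and $\theta\ge1/11$. ∎

The next lemma is the main step.

**Lemma 5.** *For $x\ne0$ there are decompositions $\Gamma_{x,z}=\Gamma^+_{x,z}+\Gamma^-_{x,z}$ into orthogonal projectors such that*

1. *the range of each $\Gamma^+_{x,z}$ lies in $\mathcal H$;*
2. *the projector $\Gamma_x^-=\sum_z\Gamma^-_{x,z}$ satisfies $\|\Gamma_x^-\Pi_{\mathcal H}\|\le\sigma$.*

*Proof.* Let $\Gamma^+_{x,z}$ project onto $\mathcal H\cap\operatorname{ran}\Gamma_{x,z}$. Then $\|\Gamma^-_{x,z}f\|$ is the distance from $\Gamma_{x,z}f$ to this intersection.

Assume $W_x=Z_1$, and let $v\in V_n$. The vector $v_z=(\langle z\mathbf 1|\otimes I)v$ lies in $V_{n-1}$, because $\mathcal O$ fixes $\mathbf 1$. Write $v_z=v_z'+v_z''$ with $v_z'\in K_{n-1}$ and $v_z''\in V_{n-1}^{(1)}$. Let $g_z$ be the function that equals $\langle v_z''|\phi'^{\otimes k}\rangle$ at $\phi=|z\rangle|\phi'\rangle$ and vanishes elsewhere.

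We claim that $g_z\in\mathcal H$. By linearity, we may replace $v_z''$ by a vector $u$ with $P_{\langle c\rangle}u=u$ for some null $c\ne0$. On the first qudits of the $k$ copies, define
$$e=\sum_{s\in\mathbb F_d}\omega^s|z\mathbf 1+sc\rangle.$$
Then $Z^ce=e$ and $X^ce=\omega^{-1}e$. So $e\otimes u$ lies in an eigenspace of the $c$-sampler whose label is a nonzero multiple of $x$. By Lemma 1, $f_{e\otimes u}(\phi)=0$ unless $x\in L_\phi$.

If $x\in L_\phi$, then $\phi=|z'\rangle|\phi'\rangle$ for some $z'$. Since $c$ is not a multiple of $\mathbf 1$, we have $\langle e|z'\mathbf 1\rangle=\delta_{z,z'}$. Hence $f_{e\otimes u}=g_z$, which proves the claim.

By Lemma 3(a) and (4),
$$\|\Gamma_x^-f_v\|^2\le\sum_z\|\Gamma_{x,z}f_v-g_z\|^2=\lambda_{n-1}\sum_z\|v_z'\|^2\le\lambda_{n-1}\|v\|^2\le\sigma^2\|f_v\|^2.\qquad∎$$

### B. Proof of Theorem 4

Purify the algorithm, and hold $\phi$ in uniform superposition in an input register $\ell^2(\mathcal S_n)$. The initial state lies in $\mathcal H$ tensored with the workspace.

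A classical query writes its string and its answer into a record that is never modified. The joint state is therefore an orthogonal sum of branches $\Psi_\rho$, one for each record $\rho$. Let $j(\rho)\le n$ be the dimension spanned by the recorded strings that received nonzero answers. Define
$$\Xi=\sum_\rho w_{j(\rho)}\|(I-\Pi_{\mathcal H})\Psi_\rho\|^2,\qquad w_j=(1+1/n)^{n-j}.$$
The weights that occur lie in $[1,\mathrm e]$. Initially $\Xi=0$, and operations that do not depend on $\phi$ preserve it.

To analyze a query, fix a branch and a value $x$ of the query register. Write this component as $\Psi=g+b$, where $g=\Pi_{\mathcal H}\Psi$.

*Coherent queries.* The case $x=0$ does not depend on $\phi$. For $x\ne0$, up to a fixed workspace unitary, the query is
$$U=I+\sum_z\Gamma_{x,z}\otimes(U_z-I)$$
for some unitaries $U_z$. Lemma 5 gives $\|(I-\Pi_{\mathcal H})Ug\|\le2\|\Gamma_x^-g\|\le2\sigma\|g\|$, while $\|Ub\|=\|b\|$. By Minkowski's inequality, $\sqrt\Xi$ increases by at most $2\sqrt{\mathrm e}\,\sigma$.

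*Classical queries.* If $x$ lies in the span of the recorded stabilizers, the record determines the answer and nothing changes. Otherwise the component splits according to the answer.

For the answer $0$, the part outside $\mathcal H$ is $(I-\Pi_{\mathcal H})\big[(I-\Gamma_x^-)b-\Gamma_x^-g\big]$. It keeps the weight $w_j$, and its squared norm is at most
$$\|b\|^2-\|\Gamma_x^-b\|^2+\|\Gamma_x^-g\|^2.$$
The nonzero answers have weight $w_j/(1+1/n)$. Their parts outside $\mathcal H$ have total squared norm at most
$$\|\Gamma_x^-\Psi\|^2\le(1+1/n)\|\Gamma_x^-b\|^2+(n+1)\|\Gamma_x^-g\|^2.$$
In the weighted sum, the terms in $\|\Gamma_x^-b\|^2$ cancel. Hence $\Xi$ increases by at most $\mathrm e(n+1)\sigma^2$.

By induction, the final state satisfies
$$\sqrt\Xi\le\sqrt{\mathrm e}\,\sigma\big(2q+\sqrt{(n+1)m}\big).$$
Let the output register hold the span $T$ of the reported strings. Success is the projector $\sum_{\dim T=\nu+1}\Gamma_T\otimes|T\rangle\langle T|$. By Lemma 4, its probability is at most
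$$\big(\sqrt{11}\,\sigma+\sqrt\Xi\big)^2\le3\sigma^2\big(11+4\mathrm eq^2+\mathrm e(n+1)m\big)\le33(1+q^2+nm)\sigma^2.\qquad∎$$

For $k\le n-7$ we have $33d^{k-n}<1/3$, so the lower bounds in Theorem 2 follow.

## V. Matching algorithms

**Theorem 5.** *Fix $d$ and $\delta>0$, and let $1\le k\le n$. Any $\phi\in\mathcal S_n$ can be identified with probability $1-\delta$ from $k$ copies and either $O(d^{(n-k)/2})$ coherent queries or $O(n\,d^{n-k})$ classical queries to $\chi_\phi$. If queries reveal only membership in $L_\phi$, the same algorithms find $L_\phi$.*

In this section $c_0$ is a large constant depending on $d$ and $\delta$.

### A. Coherent queries

At stage $i=0,1,\dots$ we hold $k$ copies of a stabilizer state on $n-i$ qudits. Each stage finds one stabilizer and maps it to $Z_1$ by a Clifford. The first qudit is then in a basis state, so we measure and remove it. Membership queries for the remaining state are simulated with the original oracle.

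A stage consists of independent trials, and ends when one succeeds.

**Step 1: Randomize.** Apply one uniformly random Clifford to all copies. Let $L$ be the resulting Lagrangian, and let $\mathcal Z=\{(0,b)\}$. Standard counts of Lagrangians give $\mathbb E|L\cap\mathcal Z|\le2$ and
$$\Pr[L\cap\mathcal Z\ne0]=1-\prod_{l=1}^{n-i}(1+d^{-l})^{-1}\ge\frac1{d+1}.$$

**Step 2: Search in superposition.** For a basis state $|u_1,\dots,u_k\rangle$ of the copies, put
$$A=\{(0,b):b\cdot u_1=\dots=b\cdot u_k\}.$$
On the support of the copies, $A\cap L=\mathcal Z\cap L$. Under the Born distribution, each element of $\mathcal Z\setminus L$ lies in $A$ with probability $d^{1-k}$. Thus
$$\mathbb E|A|\le a_i:=2+d^{n-i-k+1}.$$
Controlled on $u_1,\dots,u_k$, run Fact 2 with size bound $a_i/\gamma$ and error $\gamma$, to find the first nonzero element of $A\cap L$.

**Step 3: Read and undo.** Measure the answer and reverse Step 2. By Markov's inequality, the answer is correct except with probability $2\gamma$. The correct answer depends only on $L$. By the gentle measurement lemma, the expected disturbance to the copies is $O(\sqrt\gamma)$.

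Allow $s_i=\lceil(d+1)\ln(2^{i+3}/\delta)\rceil$ trials in stage $i$. Take $\sqrt\gamma$ to be a small constant times $\delta/(s_i(i+1)^2)$. The failure probabilities and disturbances then sum to at most $\delta/2$. Stop when $\max(k-c_0,0)$ qudits remain, and finish by (3), with error at most $\delta/2$.

Since $i\le n-k+c_0$, we have $a_i=O(d^{n-k-i})$. The total number of queries is
$$\sum_i\operatorname{poly}(i+1)\,d^{(n-k-i)/2}=O(d^{(n-k)/2}).$$

### B. Classical queries

By Lemma 3(a), the operators $\lambda_n^{-1}\Pi_K|\phi'\rangle\langle\phi'|^{\otimes k}\Pi_K$ sum to $\Pi_K$. Together with a failure outcome, they form a measurement. Appendix B proves the following bound.

**Lemma 6.** *Let $k\le n$, and suppose $\mathbf 1$ is not null. On $|\phi\rangle^{\otimes k}$, this measurement returns $\phi'$ with $\dim(L_\phi\cap L_{\phi'})\ge k-u$, except with probability $2d^{k-2-n}+O_d(d^{-u/4})$.*

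If $n\le c_0$, query every string. Otherwise, discard at most $c_0+1$ copies so that $k\le n-c_0$ and $\mathbf 1$ is not null. Apply Lemma 6 with $u=c_0$.

The subspace $T=L_\phi\cap L_{\phi'}$ has density $\Omega(d^{k-n})$ in the known space $L_{\phi'}$. Query $O(n\,d^{n-k})$ random elements of $L_{\phi'}$. With probability at least $1-\delta/3$, those with nonzero answers span $T$.

In turn, $L_\phi$ has density $\Omega(d^{k-n})$ in $T^\perp$, so the same procedure finds $L_\phi$. The answers supply the eigenvalues. This completes the proofs of Theorems 5 and 2. ∎

## VI. Agnostic learning

### A. Anti-concentration

*Proof of Theorem 3(a).* Put $t=t_d$, and use the $c$-sampler for a nonzero null $c\in\mathbb F_d^t$. By the minimality of $t$, every $c_i$ is nonzero.

We may enlarge $T$ to a hyperplane of $L_\phi$. By covariance, take $\phi=|0^n\rangle$ and $T=\{(0,b):b_1=0\}$. For a subspace $B$, let $E_B$ be the projector for the event $y\in B$. Its range consists of the vectors fixed by $W_x^c$ for all $x\in B^\perp$.

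For $s\in\mathbb F_d$, the vectors $|\underline s\rangle=\bigotimes_i|c_is,0^{n-1}\rangle$ are orthonormal and lie in the range of $E_{L_\phi}$. The operator $W^c_{(e_1,0)}$ permutes them cyclically, and $(e_1,0)\in T^\perp$. Hence
$$\xi=|\underline0\rangle-\frac1{d-1}\sum_{s\ne0}|\underline s\rangle$$
lies in the range of $E_{L_\phi}-E_T$. Its squared norm is $d/(d-1)$.

Let $\alpha_s=\langle s,0^{n-1}|\psi\rangle$, so that $|\alpha_s|^2\le|\alpha_0|^2=F$. Every single-qudit pure state has stabilizer fidelity at least $2/(d+1)$. This is [1, Theorem 8], whose 2-design proof also covers $d=2$. As in [1], the maximality of $\phi$ then gives $\sum_{s\ne0}|\alpha_s|^2\le(d-1)F/2$. By Hölder's inequality,
$$\frac1{d-1}\sum_{s\ne0}\prod_i|\alpha_{c_is}|\le\frac1{d-1}\sum_{s\ne0}|\alpha_s|^t\le\frac12F^{t/2}.$$
Therefore $|\langle\xi|\psi^{\otimes t}\rangle|\ge F^{t/2}/2$. Squaring and dividing by $\|\xi\|^2$ proves the claim. ∎

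### B. The upper bound in Theorem 1

Let $\phi$ attain $F=F_{\mathcal S}(\psi)$. Run the sampler $s$ times. Let $P$ project onto the joint eigenspace, containing $\phi$, of those samples that lie in $L_\phi$. Every other vector in the stabilizer basis of $\phi$ has the same eigenvalues as $\phi$ only on a hyperplane of $L_\phi$. So Theorem 3(a) gives
$$\mathbb E\,\|P\psi-\langle\phi|\psi\rangle\phi\|^2\le(1-F^4/8)^s.\tag{5}$$

Fix a small $\delta\le\min(\varepsilon/3,\tau^2/400)$.

**Step 1: Find a filter.** Take $s$ to be a large constant. Each choice of a commuting subset of the samples, with eigenvalues, defines a candidate projector $P$. There are at most $(d+1)^s$ candidates.

Estimate each weight $\|P\psi\|^2$ to within $\delta$, and discard the candidates whose estimate is below $\tau-\delta$. For the others, estimate the rejection probability of Fact 3 on the post-selected state to within $c_d\delta/4$. Among those with estimate at most $c_d\delta/2$, choose the one of largest estimated weight. This uses $O(1)$ copies, and all estimates are accurate with probability $1-\delta$.

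By (5), with probability $1-\delta$ some candidate has weight at least $F$ and post-selected infidelity at most $c_d\delta/24$ with $\phi$. Its rejection probability is at most six times that, so it is retained.

The chosen $P$ therefore has weight $p\ge F-2\delta$. Moreover, $\psi'=P\psi/\sqrt p$ has fidelity at least $1-\delta$ with some stabilizer state $\phi'$. The value $\langle\phi'|P|\phi'\rangle$ exceeds $1/2$ and is a power of $1/d$, so $P\phi'=\phi'$. Hence $|\langle\phi'|\psi\rangle|^2\ge F-3\delta$, and it suffices to learn $\phi'$.

**Step 2: Simulate membership queries.** Let $T\subseteq L_{\phi'}$ be the span of the strings defining $P$. Strings outside $T^\perp$ are not in $L_{\phi'}$. For $x\in T^\perp$, the number
$$\langle\psi|PW_x|\psi\rangle=p\,\langle\psi'|W_x|\psi'\rangle$$
is an average of $|T|=O(1)$ correlations of $\psi$, with known phases. So $O(1)$ queries give it to within $\tau/10$.

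Also $|\langle\psi'|W_x|\psi'\rangle-\chi_{\phi'}(x)|\le2\sqrt\delta\le\tau/10$. The computed value thus has modulus at least $0.7\tau$ if $x\in L_{\phi'}$, and at most $0.2\tau$ otherwise. This decides membership exactly.

**Step 3: Purify.** Run the sampler $O(\log n)$ times on $\psi'$. For each sample $y$, measure $W_y$ on $O(\log n)$ copies of $\psi'$. If $y\in L_{\phi'}$, the correct eigenvalue has probability at least $1-\delta$. Otherwise every eigenvalue has probability at most $1/2+\sqrt\delta$. With probability $1-o(1)$, we therefore recognize the samples in $L_{\phi'}$ and their eigenvalues.

Apply (5) to $\psi'$, whose closest stabilizer state is $\phi'$. With probability $1-o(1)$, the resulting second filter reduces the infidelity to $O(n^{-2})$. A fresh copy of $\psi$ passes both filters with probability at least $\tau-3\delta$. Any $O(n)$ survivors are jointly within trace distance $o(1)$ of copies of $\phi'$.

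**Step 4: Learn.** For $\beta>0$, take $\delta<\beta$ and apply Theorem 5. Use $k=\lceil(1-\beta+\delta)n\rceil$ survivors for classical queries, or $k=\lceil(1-2\beta+\delta)n\rceil$ for coherent queries. The number of queries is $o(d^{\beta n})$. One more survivor gives the eigenvalues. For $\beta=0$, use (3) with $k=n+O(1)$.

The total cost is $k/(\tau-3\delta)+o(n)$ copies, and the error probability is $O(\delta)+o(1)$. Letting $\delta\to0$ proves the upper bound. ∎

### C. The lower bounds

Choose $\phi\in\mathcal S_n$ uniformly, choose a Haar-random unit vector $\zeta\perp\phi$, and put
$$\psi=\sqrt\tau\,\phi+\sqrt{1-\tau}\,\zeta.$$
By Lévy's lemma and a union bound over $d^{O(n^2)}$ events, with probability $1-o(1)$,
$$|\langle\phi'|\zeta\rangle|\le d^{-2n/5}\ \text{ for all }\phi'\in\mathcal S_n,\qquad|\langle\zeta|W_x|\zeta\rangle|\le d^{-2n/5}\ \text{ for all }x\ne0.\tag{6}$$

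The next lemma is a standard symmetrization argument, combined with Werner's cloning map [20].

**Lemma 7.** *A procedure that does not depend on $\phi$ can prepare $\mathbb E_\zeta|\psi\rangle\langle\psi|^{\otimes h}$, to within trace distance $h^2/d^n$, from $\mathrm{Bin}(h,\tau)$ copies of $\phi$.*

*Proof.* Let $\rho_j$ be maximally mixed on the symmetric tensors with $j$ factors equal to $\phi$ and the rest in $\phi^\perp$. By Schur's lemma, the target state is the $\mathrm{Bin}(h,\tau)$ mixture of the $\rho_j$.

Werner's channel is proportional to $\rho\mapsto\Pi_{\rm sym}(\rho\otimes I^{\otimes(h-j)})\Pi_{\rm sym}$. It sends $j$ copies of $\phi$ to a mixture of $\rho_j,\dots,\rho_h$, in which $\rho_j$ has weight
$$\prod_{l=0}^{h-j-1}\frac{d^n-1+l}{d^n+j+l}\ge1-\frac{h^2}{d^n}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Under (6), every $x\ne0$ satisfies
$$|\langle\psi|W_x|\psi\rangle-\tau\chi_\phi(x)|\le3d^{-2n/5}\le\eta/2$$
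for large $n$. Rounding $\tau\chi_\phi$, with the value $1$ at $x=0$, therefore gives a valid oracle. It does not depend on $\zeta$, and each query to it costs at most two queries to $\chi_\phi$ of the same kind.

By (6), a correct output $\phi'$ satisfies $|\langle\phi'|\phi\rangle|^2\ge(\tau-\varepsilon)/2$. So $L_\phi\cap L_{\phi'}$ has constant density in $L_{\phi'}$. With probability $1-o(1)$, a further $O(n)$ classical queries find $n-O(1)$ independent elements of $L_\phi$.

Let $\beta'=\beta$ for classical queries and $\beta'=2\beta$ for coherent queries. Suppose the learner uses at most $(1-\beta'-2\delta)n/\tau$ copies, for some fixed $\delta>0$. By Lemma 7 and a Chernoff bound, $k=\lfloor(1-\beta'-\delta)n\rfloor$ copies of $\phi$ simulate its input with error $o(1)$. Since $\nu(k)+1\le n/2+1$, Theorem 4 bounds its average success probability by
$$\operatorname{poly}(n)\,d^{\beta'n}\,d^{k-n}+o(1)=o(1).\qquad∎$$

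*Proof of Theorem 3(b).* Take $\tau=F$. Under (6), every stabilizer state $\phi'\ne\phi$ has $|\langle\phi'|\psi\rangle|\le\sqrt{F/d}+o(1)$. So $\phi$ is the unique closest one.

Apply Lemma 7 with $h=k$. The simulation uses at least $t_d$ copies with probability at most $\binom k{t_d}F^{t_d}$. With fewer copies we have $\nu=0$, and Theorem 4 bounds the success probability by $o(1)$. Averaging gives a state that satisfies both (6) and the stated bound. ∎

## VII. Conclusion

For fixed prime $d$, multiplying the number of coherent correlation queries by $\sqrt d$ replaces one copy of a stabilizer state, up to a constant factor in the total query count. On pure inputs of constant stabilizer fidelity $\tau$, the resulting copy rates are multiplied by $1/\tau$. Three questions remain open.

1. Our upper bounds use collective measurements whose gate cost we have not bounded. Can the same rates be reached in time $\operatorname{poly}(n)$ per query?
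2. The classical query bounds in Theorem 2 differ by a factor of $n^2$. What is the correct polynomial factor?
3. The proof of Lemma 5 uses the prime-dimensional theory of [5]. What is the tradeoff in composite dimensions?

## Appendix A: Proof of Lemma 2

The case $k=1$ is trivial, so put $r=k-1\ge1$. The form $u\cdot u-v\cdot v$, halved when $d=2$, makes $\mathcal W=(\mathbf 1,\mathbf 1)^\perp/\langle(\mathbf 1,\mathbf 1)\rangle$ a nondegenerate split quadratic space of dimension $2r$. The elements of $\Sigma$ correspond to its maximal totally singular subspaces.

Let $U$ be the image of $0\oplus\mathbf 1^\perp$ in $\mathcal W$. Then $\dim U=r$ and $\Lambda\cap U\cong M_\Lambda$.

**Moments.** For a totally singular subspace $N$ of dimension $j$, we claim that
$$\mathbb E_\Lambda\,y^{\dim(\Lambda\cap N)}=\prod_{i=r-j}^{r-1}\frac{d^i+y}{d^i+1}.\tag{7}$$
Choose $0\ne e\in N$, and map $\Lambda$ to the image of $\Lambda\cap e^\perp$ in $e^\perp/\langle e\rangle$. Each maximal totally singular subspace of this quotient has one preimage containing $e$ and $d^{r-1}$ others. The dimension of the intersection with $N$ drops by one for the first preimage, and is unchanged for the others. Induction proves (7). Setting $y=d^n$ and using (1) gives the first assertion.

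**Null vectors.** For odd $d$, they are the zeros of a nonzero quadratic polynomial in $r$ variables. So there are at most $2d^{r-1}$ of them. For $d=2$ this bound is trivial.

**The value of $\theta$.** Let $p_j=\Pr[\dim M_\Lambda=j]$, so that $p_0=\theta$. By (7), each nonzero singular vector lies in $\Lambda$ with probability $1/(d^{r-1}+1)$. Hence
$$2\ge\mathbb E(|M_\Lambda|-1)\ge p_1+3(1-p_0-p_1).\tag{8}$$

Each hyperplane $H$ of $\Lambda$ lies in exactly one other element $\Lambda'$ of $\Sigma$. This defines a regular graph on $\Sigma$.

Suppose $\Lambda\cap U=\langle e\rangle$ is a line. Then $\Lambda\cap U^\perp=(\Lambda+U)^\perp$ is also a line, say $\langle e'\rangle$. At least a quarter of the hyperplanes $H$ avoid both $e$ and $e'$. For these, $H^\perp\cap U=(H+U^\perp)^\perp$ is a line, so it equals $\langle e\rangle$. Since $\Lambda'\subseteq H^\perp$ and $e\notin\Lambda'$, we get $\Lambda'\cap U=0$.

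Counting edges gives $p_1\le4p_0$. Then (8) gives $2\ge3-11p_0$. ∎

## Appendix B: Proof of Lemma 6

Lemma 3(c) bounds the probability of the failure outcome. By covariance, take $\phi=|0^n\rangle$, and put $v=\Pi_K|0^{nk}\rangle\ne0$. The outcome $\phi'$ has probability $|f_v(\phi')|^2/\lambda_n$. For $\phi'\not\perp\phi$, define
$$Y=|\langle0|\phi'\rangle|^{-2}=d^{\,n-\dim(L_\phi\cap L_{\phi'})}.$$

**The amplitude is a polynomial in $Y$.** By Lemma 3(c), $v$ is a combination of the vectors $R(\Lambda)|0\rangle$. Each of these has the form $v_N=\sum_{u\in N^n}|u\rangle=|N|^nP_N|0\rangle$ for a null subspace $N$. If $c^1,\dots,c^j$ is a basis of $N$, then
$$f_{v_N}(\phi')=\sum_{a_1,\dots,a_j\in\mathbb F_d^n}\ \prod_{i=1}^k\Big\langle\sum_lc_i^la_l\,\Big|\,\phi'\Big\rangle.$$

Suppose $\langle0|\phi'\rangle=0$. Then some linear functional equals $1$ on the support of $\phi'$. A nonzero term would force $\mathbf 1\in N$, so the sum vanishes.

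Otherwise the support is a linear subspace of size $Y$, and the nonzero terms are those with every $a_l$ in it. Each such term equals $\langle0|\phi'\rangle^k$. Indeed, choose $x_l=(a_l,b_l)\in L_{\phi'}$. The operator $\prod_lW^{c^l}_{x_l}$ fixes $|\phi'\rangle^{\otimes k}$ and maps $|0\rangle$ to the basis vector of that term.

Hence $f_{v_N}(\phi')=\langle0|\phi'\rangle^kY^j$, and
$$f_v(\phi')=\langle0|\phi'\rangle^kQ(Y)$$
for a polynomial $Q$ of degree at most $\nu$.

**Identifying the polynomial.** Let $\mathbb E$ denote expectation under $\pi(\phi')=|\langle0|\phi'\rangle|^{2k}/\Phi_n(k)$. The outcome probabilities are $\pi|Q(Y)|^2/\theta$.

Since $\langle v|G_n|v_N\rangle=0$ for $N\ne0$, we have
$$\mathbb E[Q(Y)Y^l]=0\qquad(1\le l\le\nu).\tag{9}$$
Also $\langle v|G_n|v\rangle=\langle v|G_n|0\rangle$, so $\mathbb E|Q|^2=\mathbb EQ\ne0$. With (9), this gives $Q(0)=1$. These conditions determine $Q$ on the support of $\pi$, because the difference of two solutions is orthogonal to itself.

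Put $a=d^{n+1-k}$ and $b=d^{1-k}$. By (1),
$$\mathbb EY^j=\prod_{i=1}^j\frac{1+ad^i}{1+bd^i}=O\big(a^jd^{j(j+1)/2}\big).$$
We claim that $Q(Y)=\sum_{j=0}^\nu Q_jY^j$, where
$$Q_j=d^j\prod_{i=1}^j\frac{1-d^{i-1-\nu}}{1-d^i}\cdot\prod_{i=1}^j\frac{1+bd^{\nu+i}}{1+ad^{i+1}}.$$
This is a little $q$-Jacobi polynomial, and (9) can be checked directly. The last product times $\mathbb EY^{j+l}$ equals
$$\prod_{i=2}^l(1+ad^{j+i})\prod_{i=l+1}^\nu(1+bd^{j+i}),$$
up to a factor independent of $j$. That is a polynomial of degree $\nu-1$ in $d^j$. The $q$-binomial identity
$$\sum_{j=0}^\nu t^j\prod_{i=1}^j\frac{1-d^{i-1-\nu}}{1-d^i}=\prod_{i=1}^\nu(1-td^{-i})$$
has right side zero at $t=d,\dots,d^\nu$, so (9) holds.

**The tail.** Since $2\nu\le k$, we have $|Q_j|=O_d(a^{-j}d^{-j^2-j})$. Hölder's inequality, applied between the moments of orders $2j$ and $2j+1$, gives
$$\big(\mathbb EY^{2j+1/4}\big)^{1/2}=O_d\big(a^{j+1/8}d^{j^2+3j/4}\big).$$
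By Minkowski's inequality,
$$\big(\mathbb E[Q(Y)^2Y^{1/4}]\big)^{1/2}\le O_d(a^{1/8})\sum_{j\ge0}d^{-j/4}=O_d(a^{1/8}).$$
Markov's inequality and $\theta\ge1/11$ now bound the probability of an outcome with $Y>d^{n-k+u}$ by $O_d(d^{-u/4})$. ∎
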